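# Binary- and Gray-Coded Implication Polytopes of Smooth Non-Affine Functions Have Exponential Extension Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the arguments and the value of a nonlinear expression are all discretized, the admissible combinations of intervals span a multipartite implication polytope. With $N=2^n$ intervals per variable, an interval can be selected by $n$ bits instead of $N$ multiple-choice variables. We ask whether the convex hull then has a linear formulation of size polynomial in $n$. For the binary and the reflected Gray code, we prove that every non-affine $C^2$ function on equidistant grids requires size $2^{\Theta(n)}$. The lower bound survives an approximation error of $N^{-\varepsilon}$ for any fixed $\varepsilon>0$. We also determine when a fixed $C^2$ rescaling of the breakpoints helps, provided that no partial derivative of the function has a zero. Either some rescaling turns the function into a signed sum, and size $O(n)$ is attainable, or every rescaling requires size $2^{\Theta(n)}$. For a product of two positive variables, equidistant breakpoints thus give exponential size, whereas geometric breakpoints give linear size.

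**Keywords:** Piecewise-Linear Approximations, Multipartite Implication Polytope, Logarithmic Formulations, Gray Codes, Extension Complexity

## 1 Introduction

Piecewise-linear (PWL) relaxations replace a mixed-integer nonlinear program by a mixed-integer linear program (MIP) in which binary variables select an interval for each discretized quantity. A constraint $\xi=f(\chi^1,\dots,\chi^\gamma)$ couples these selections. Braun, Burlacu, Kuen and Rolsing [6] describe the coupling by the multipartite implication polytope (MPIP), which extends the bipartite case treated in [8]. They show that its inequalities can be separated by a linear program and that they shorten solution times.

Their models spend one binary variable on each interval, and they name logarithmic models as a direction for further work. Such models select one of $N=2^n$ intervals by $n$ bits [20, 13]. For quadratic terms, even the total number of variables and constraints can be made logarithmic [3]. In these formulations the function value is a continuous variable. Inside an expression tree, however, the value is often discretized again and receives its own $n$ bits. The MPIP then becomes a 0/1 polytope with only $(\gamma+1)n$ coordinates. Does its description shrink along with its dimension?

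The closest earlier results concern more restrictive models. Ordered binary decision diagrams for integer multiplication have exponential size [7]. Differentiable functions whose graphs are recognized digit by digit by a finite automaton are affine [4]. Such diagrams and automata yield extended formulations [17], but lower bounds for them say nothing about general linear formulations.

Lower bounds for the latter rest on the work of Yannakakis [21] and are known for cut, matching and stable set polytopes [9, 19, 11]. Recent preprints give further exponential bounds for linear and semidefinite formulations of combinatorial problems [15, 22]. In our setting there is no graph or constraint system to choose: the function and $n$ determine the polytope. To the best of our knowledge, its extension complexity has not been studied, even for a square or a product.

**Contribution.** Our main result, Theorem 2, concerns the binary and the reflected Gray code. It provides an absolute constant $c>0$ such that, for every non-affine $C^2$ function on equidistant grids and all large $n$, the encoded MPIP has extension complexity between $N^{c}$ and $O(N^\gamma)$. A lower bound $N^{\Omega(\varepsilon)}$ holds for every relation that approximates the function to within $N^{-\varepsilon}$, for fixed $0<\varepsilon\le 1/2$.

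Theorem 3 settles the choice of smoothly rescaled breakpoints for $C^2$ functions with nowhere vanishing partial derivatives. Size $O(n)$ is attainable if $g_0(f)=\sum_i g_i(\chi^i)$ for suitable changes of variables $g_i$. Otherwise the size is always $N^{\Theta(1)}$.

The proof has two main steps. First, every non-affine function performs, on a short range of indices, a multiplication by a constant whose digits we may prescribe. Second, a single such multiplication can check a constraint system on a specially built expander, using only a constant number of bits per vertex. We then apply an exponential lower bound for parity constraints on expanders, of the kind conjectured in [11]. We claim no priority for this last tool, and we prove it in full because we need it for our particular graphs.

**Structure of the Paper.** Section 2 defines the polytope and treats affine functions. Section 3 finds convolution systems in its faces. Section 4 builds the expander and proves the main result. Section 5 turns to the choice of breakpoints and to applications, and Section 6 concludes. Appendix A proves the lower bound for expanders.

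## 2 The Logarithmic Implication Polytope

We write $\langle m\rangle=\{0,\dots,m-1\}$ and $N=2^n$. The binary digit of weight $2^q$ of an integer $u\ge0$ is $u_{[q]}$. A function is called $C^2$ if it extends to a twice continuously differentiable function near the closure of its domain.

The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities, including variable bounds, in a linear system that projects onto $P$. It does not increase under taking faces or affine images.

### 2.1 Definition

We normalize every variable so that its intervals are $[j/N,(j+1)/N)$ for $j\in\langle N\rangle$. Let $Q\subseteq[0,1)^\gamma$ be a product of intervals of positive length, and let $F\colon Q\to[0,1)$ be $C^2$. The relation mapping of [6] is
$$\Phi^F_n(\mathbf j)=\{\lfloor NF(\mathbf t)\rfloor:\ \mathbf t\in Q,\ \lfloor N\mathbf t\rfloor=\mathbf j\},\qquad \mathbf j\in\langle N\rangle^\gamma .$$

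Throughout, $\operatorname{enc}\colon\langle N\rangle\to\{0,1\}^n$ is one of two codes. In the *binary code*, bit $q$ of $\operatorname{enc}(u)$ is $u_{[q]}$. In the *reflected Gray code*, it is $u_{[q]}+u_{[q+1]}\bmod 2$. All statements hold for both unless one is named.

**Definition 1.** The *logarithmic implication polytope* of a mapping $\Phi\colon\langle N\rangle^\gamma\to2^{\langle N\rangle}$ is
$$P^{\log}(\Phi)=\operatorname{conv}\{(\operatorname{enc}(j_1),\dots,\operatorname{enc}(j_\gamma),\operatorname{enc}(l)):\ l\in\Phi(\mathbf j)\}.$$

This is the linear image of the set-valued MPIP obtained by sending each multiple-choice unit vector to the code of its index.

**Example 1.** For $F(t_1,t_2)=t_1t_2$ on $[0,1)^2$ and $n=2$, the mapping $\Phi_n^F$ is the table of [6, Example 1], with indices starting at zero. The encoding reduces its twelve coordinates to six.

A PWL relaxation may induce a slightly different relation, so we allow errors.

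**Definition 2.** Let $0<\varepsilon\le1/2$. A mapping $\Phi$ is *$\varepsilon$-accurate* for $F$ if, whenever $\mathbf j/N\in\operatorname{int}Q$, the set $\Phi(\mathbf j)$ is nonempty and
$$|l/N-F(\mathbf j/N)|\le N^{-\varepsilon}\quad\text{for all } l\in\Phi(\mathbf j).$$

Since $F$ is Lipschitz, $\Phi_n^F$ is $\tfrac12$-accurate for large $n$. For the same reason, $P^{\log}(\Phi_n^F)$ has $O(N^\gamma)$ vertices, and hence extension complexity $O(N^\gamma)$.

### 2.2 Affine Functions

The next lemma combines the standard automaton for linear inequalities [5] with the flow formulation of a dynamic program [17].

**Lemma 1.** *If $F$ is affine with rational gradient, then $\operatorname{xc}(P^{\log}(\Phi_n^F))=O(n)$.*

*Proof.* Eliminate $N\mathbf t$ from the definition of $\Phi_n^F$ by Fourier–Motzkin elimination. After scaling and rounding, the admissible vectors $\mathbf k=(\mathbf j,l)\in\langle N\rangle^{\gamma+1}$ are described by an integral system $M\mathbf k\le\mathbf b$ in which $M$ does not depend on $n$.

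Let $\mathbf r_0=\mathbf b$ and $\mathbf r_{q+1}=\lfloor(\mathbf r_q-M\mathbf k_{[q]})/2\rfloor$. By induction,
$$\mathbf r_q=\lfloor 2^{-q}(\mathbf b-M(\mathbf k\bmod 2^q))\rfloor .$$
Thus $\mathbf r_q$ takes $O(1)$ values for each $q$, and $M\mathbf k\le\mathbf b$ is equivalent to $\mathbf r_n\ge0$.

The admissible vectors therefore correspond to the source–sink paths in a layered network with $O(n)$ arcs and inner nodes $(q,\mathbf r_q,\mathbf k_{[q]})$. The arc used between layers $q$ and $q+1$ determines bit $q$ of every code. Hence the unit flow polytope projects onto $P^{\log}(\Phi_n^F)$. □

## 3 Appearance of Convolution Systems for Non-Affine Functions

In this section, $F$ is not affine. We number the variables so that $\partial_1F$ is not constant.

### 3.1 Multiplication by a Prescribed Constant

The slope $\partial_1F$ takes all values in some interval, so we can prescribe its later digits.

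**Lemma 2.** *There is $L_0=L_0(F)$ with the following property. Let $\Phi$ be $\varepsilon$-accurate, let $L$ be an integer with $L_0\le L\le\varepsilon n/9$, and put $s=n-7L$ and $\bar s=n-9L$. For all $\Theta,\Xi\in\mathbb Z$ there are a multiple $j^\circ$ of $2^{s+L}$ and indices $j_2,\dots,j_\gamma$ such that, for every*
$$u=2^sX-\delta\in\langle2^{s+L}\rangle\quad\text{with } X\in\mathbb Z,\ \delta\in\{0,1\},$$
*the set $\Phi(j^\circ+u,j_2,\dots,j_\gamma)$ is defined and nonempty, and each of its elements $l$ satisfies*
$$2^{-\bar s}\,l\in\Theta X+\Xi+[-5,5]+2^L\mathbb Z. \tag{1}$$

*Proof.* Fix a compact box $Q'\subset\operatorname{int}Q$ on which $\partial_1F$ is not constant. For large $L$, the interval $\partial_1F(Q')$ is longer than $2^{-L}$. Hence there are $\mathbf t^*\in Q'$ and an integer $\Theta'\equiv\Theta\pmod{2^L}$ with
$$\vartheta:=\partial_1F(\mathbf t^*)=2^{-2L}(\Theta'+2^{-L}). \tag{2}$$

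Let $j_i=\lfloor Nt_i^*\rfloor$ for $i\ge2$, and let $j^*$ be the largest multiple of $2^{s+L}$ not exceeding $Nt_1^*$. For $w\in\langle2^{s+2L}\rangle$, put $\mathbf j=(j^*+w,j_2,\dots,j_\gamma)$. Then $\|\mathbf j/N-\mathbf t^*\|_\infty\le2^{-5L}$, so $\mathbf j/N\in\operatorname{int}Q$ for large $L$. Taylor's theorem gives
$$2^{9L}F(\mathbf j/N)=\mu+2^{-\bar s}\vartheta w+O(2^{-L}),$$
where $\mu$ does not depend on $w$. Moreover, every $l\in\Phi(\mathbf j)$ satisfies
$$|2^{-\bar s}l-2^{9L}F(\mathbf j/N)|\le2^{9L-\varepsilon n}\le1.$$

Choose $k\in\langle2^L\rangle$ with $k\equiv\Xi-\lfloor\mu\rfloor\pmod{2^L}$, and set $j^\circ=j^*+2^{s+L}k$. For $w=2^{s+L}k+u$, we obtain
$$\begin{aligned}2^{-\bar s}\vartheta w&=(\Theta'+2^{-L})(2^Lk+X)-2^{-\bar s}\vartheta\delta\\&\equiv\Theta X+k+2^{-L}X-2^{-\bar s}\vartheta\delta\pmod{2^L}.\end{aligned}$$

Five errors separate this from (1): the Taylor remainder, the error of $\Phi$, the fractional part of $\mu$, the term $2^{-L}X$, and the term $2^{-\bar s}\vartheta\delta$. Since $0\le X\le2^L$ and $\bar s\ge9L$, each has absolute value at most one for large $L$. □

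### 3.2 Convolution Systems as Faces

Multiplying integers convolves their digits, except for carries. The following definition keeps the carries away from the digits that we want to test.

**Definition 3.** A *convolution system* $\mathcal C$ of length $D$ consists of sets $A,T\subseteq\langle D\rangle$, a polynomial $S\in\mathbb Z[Z]$, and values $\tau_b\in\{0,1\}$ for $b\in T$. Let $y_p(\mathbf x)$ be the coefficient of $Z^p$ in $S(Z)\sum_{a\in A}x_aZ^a$. The system has *height* $H\ge1$ if
$$|y_{b-d}(\mathbf x)|\le H(d+1)\|\mathbf x\|_\infty\quad\text{for all } b\in T,\ 0\le d\le b,\ \mathbf x\in\mathbb R^A. \tag{3}$$
Its polytope is
$$P(\mathcal C)=\operatorname{conv}\{\mathbf x\in\{0,1\}^A:\ y_b(\mathbf x)=\tau_b\text{ for all }b\in T\}.$$

**Lemma 3.** *Let $\Phi$ and $L$ be as in Lemma 2. Let $\mathcal C$ have length $D$ and height $H$, and let $W$ be an integer with $2^W\ge64H$ and $W(2D+1)\le L$. Then $P(\mathcal C)$ is a coordinate projection of a face of $P^{\log}(\Phi)$.*

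*Proof.* Put $B=2^W$ and apply Lemma 2 with
$$\Theta=B+B^{D+1}S(B),\qquad \Xi=\frac B4\sum_{p=0}^{2D}B^p .$$
We obtain the face by fixing coordinates to zero or one.

*Implying bits.* Fix the codes of $j_2,\dots,j_\gamma$, and put $q_a=s+Wa$ for $a\in A$. Fix the code of the first index to that of $j^\circ$, except in certain free positions. These are the positions $q_a$ for the binary code, and the positions $q_a-1$ and $q_a$ for the Gray code.

Both codes are linear over $\mathbb F_2$ in the binary digits. Hence the first index is $j^\circ+u$, where $\operatorname{enc}(u)$ is supported on the free positions and $u<2^{s+L}$. We claim that
$$u=2^s\sum_{a\in A}x_aB^a-\delta\quad\text{with } x_a\in\{-2,\dots,2\},\ \delta\in\{0,1\}. \tag{4}$$
For the binary code, take $x_a=u_{[q_a]}$ and $\delta=0$. For the Gray code, use the identity
$$u+u_{[0]}=\sum_{q\ge0}(u_{[q]}-u_{[q+1]})2^{q+1}.$$
Only free positions contribute to the sum. This gives (4) with $\delta=u_{[0]}$ and
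$$x_a=u_{[q_a-1]}+u_{[q_a]}-2u_{[q_a+1]}.$$

In both cases, $x_a\bmod2$ is a coordinate of the polytope, namely bit $q_a$ or bit $q_a-1$ of the first code, respectively. Furthermore, every $\mathbf x\in\{0,1\}^A$ occurs, with $\delta=0$.

*Implied bits.* Let $\tilde y_p$ be the coefficient of $Z^p$ in $(Z+Z^{D+1}S(Z))\sum_ax_aZ^a$. Then $\tilde y_{a+1}=x_a$ and $\tilde y_{b+D+1}=y_b(\mathbf x)$.

Consider a position $p=a+1$ with $a\in A$, or $p=b+D+1$ with $b\in T$. We have $1\le p\le2D$, and (3) gives $|\tilde y_{p-d}|\le2H(d+1)$. Since $B^{p+1}$ divides $2^L$, relation (1) with $X=\sum_ax_aB^a$ yields
$$2^{-\bar s}B^{-p}\,l\equiv B/4+\tilde y_p+\theta\pmod B,$$
where
$$\Big|\theta-\frac14\sum_{d=1}^pB^{1-d}\Big|\le2H\sum_{d\ge1}(d+1)B^{-d}+\frac5B\le\frac{11H}B<\frac14 .$$
Thus $0<\theta<1$. The $W$ binary digits of $l$ starting at position $\bar s+Wp$ therefore represent the number $B/4+\tilde y_p$, which lies strictly between $0$ and $B/2$.

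The top digit of this block is zero. In either code, the lower $W-1$ code bits of the block are consequently the code of $B/4+\tilde y_p$. Deleting the lowest of these bits leaves the code of $\lfloor(B/4+\tilde y_p)/2\rfloor$.

For $p=b+D+1$, fix all $W-1$ bits to the code of $B/4+\tau_b$. This is equivalent to $y_b(\mathbf x)=\tau_b$. For $p=a+1$, fix all but the lowest of them to the code of $B/8$. This is equivalent to $x_a\in\{0,1\}$.

Every vertex of the resulting face projects to a solution of $\mathcal C$. Every solution is attained, because the sets in Lemma 2 are nonempty. □

## 4 An Exponential Lower Bound

It remains to find convolution systems of bounded height whose extension complexity is exponential in their length.

### 4.1 Label Polytopes of Expanders

Graphs may have loops and parallel edges. All expectations refer to uniform distributions unless stated otherwise.

**Definition 4.** A graph $G=(V,E)$ is *$\Lambda$-expanding* if every $h\colon V\to\{0,1\}$ satisfies
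$$\mathbb E_{u,v\in V}|h(u)-h(v)|\le\Lambda\,\mathbb E_{uv\in E}|h(u)-h(v)|. \tag{5}$$
For a labeling $x\in\mathbb Z_4^E$, let $\lambda_{v,p}(x)\in\{0,1\}$ indicate whether $p$ is the list of labels on the edge ends at $v$. The *label polytope* $\operatorname{LAB}(G)$ is the convex hull of the vectors $\lambda(x)$.

Göös, Jain and Watson [11] use this construction with eight labels and prove the bound $2^{\Omega(|E|/\log|E|)}$ for suitable expanders. We need a bound without the logarithm.

**Theorem 1.** *There is an absolute constant $c_1>0$ such that every $\Lambda$-expanding graph with at least $19$ vertices satisfies*
$$\operatorname{xc}(\operatorname{LAB}(G))\ge\exp(c_1|E|/\Lambda^2)-1.$$

*Proof.* See Appendix A. □

### 4.2 An Expander Made of Controlled Translations

A convolution treats all positions alike, whereas a bounded number of translations cannot generate large expanders. We therefore use logarithmically many translations and let each vertex determine which of them apply to it.

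For $K\ge2$, put
$$m_0=m_1=m_2=K,\qquad m_3=m_4=2^K,\qquad V_K=\mathbb Z_{m_0}\times\dots\times\mathbb Z_{m_4}.$$
A *move* $\sigma=(c,t,\rho)$ consists of a control coordinate $c\in\{1,2\}$, a target coordinate $t\ne c$, and a map $\rho\colon\mathbb Z_K\to\mathbb Z_{m_t}$. It permutes $V_K$ by adding $\rho(v_c)$ to $v_t$.

The next construction joins random abelian Cayley graphs [1] to a small expander, in the manner of a replacement product [18].

**Lemma 4.** *There is an absolute constant $\Lambda$ such that, for every $K\ge2$, there are $28$ moves whose edges $(v,\sigma v)$ form a $\Lambda$-expanding graph $G_K$ on $V_K$.*

*Proof.* Four moves send $(v_1,v_2)$ to
$$(v_1+1,v_2),\quad(v_1,v_2+1),\quad(v_1+v_2,v_2),\quad(v_1,v_1+v_2).$$
They define the Margulis–Gabber–Galil graph on $\mathbb Z_K^2$. The second smallest eigenvalue of its Laplacian is bounded below by a positive constant independent of $K$; see [10] and [16, Theorem 2.3].

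For each $t\in\{0,3,4\}$, choose $8K$ elements of $\mathbb Z_{m_t}$ on which every nontrivial character has average real part at most $1/2$. Independent random elements fail with probability at most $2^Ke^{-K}<1$ by Hoeffding's inequality, so such a choice exists. Split the elements into eight maps $\rho$, and use these as moves with control $1$ and target $t$. This gives $24$ further moves.

For $h\colon V_K\to\{0,1\}$, let $\mathcal E=\sum_\sigma\|h-h\circ\sigma\|^2$ in the normalized $L^2$-norm. Let $\bar h$ be the average of $h$ over $(v_1,v_2)$. The eigenvalue bound gives $\|h-\bar h\|^2=O(\mathcal E)$. Hence, for every move,
$$\|\bar h-\bar h\circ\sigma\|\le\|h-h\circ\sigma\|+2\|h-\bar h\|=O(\sqrt{\mathcal E}).$$

Expand $\bar h$ in the characters of $\mathbb Z_{m_0}\times\mathbb Z_{m_3}\times\mathbb Z_{m_4}$. A nontrivial character $\psi$ is nontrivial on some factor. There, $|1-\psi|^2=2-2\operatorname{Re}\psi$ has average at least one on the chosen elements. Parseval's identity gives
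$$\sum_\sigma\|\bar h-\bar h\circ\sigma\|^2\ge8\operatorname{Var}\bar h.$$
Therefore $\operatorname{Var}h=\|h-\bar h\|^2+\operatorname{Var}\bar h=O(\mathcal E)$, which is (5). □

### 4.3 The Label Polytope as a Convolution System

We now apply all $K$ translations of a move at once. A coloring with boundedly many colors ensures that only the intended translation reaches each tested position.

**Lemma 5.** *Up to the naming of coordinates, $\operatorname{LAB}(G_K)$ is the polytope of a convolution system of length $O(|V_K|)$ and height $O(1)$, with absolute constants.*

*Proof.* Identify $\mathbb Z_m$ with $\langle m\rangle$, so that $V_K\subset\mathbb Z^5$. A list of labels at a vertex has the form $p=(p_\sigma^+,p_\sigma^-)_\sigma\in\langle4\rangle^{56}$, with one outgoing and one incoming label per move. The vertices of $\operatorname{LAB}(G_K)$ are the binary solutions of
$$\sum_p\lambda_{v,p}=1\qquad\text{for all } v, \tag{6}$$
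$$\sum_pp_\sigma^+\lambda_{v,p}-\sum_pp_\sigma^-\lambda_{\sigma v,p}=0\qquad\text{for all } v,\sigma. \tag{7}$$

*Colors and classes.* The color of $v$ is the tuple
$$\operatorname{col}(v)=\big(\lfloor v_k/2^{v_c}\rfloor\bmod4\big)_{c\in\{1,2\},\,k\in\{3,4\}}.$$
For $\sigma=(c,t,\rho)$, we have $\sigma v=v+(\rho(v_c)-\omega m_t)\mathbf e_t$ in $\mathbb Z^5$ for some $\omega\in\{0,1\}$. The *class* of equation (7) is $(\sigma,\omega,\operatorname{col}(v),\operatorname{col}(\sigma v))$. All equations (6) form one further class. The number of classes is bounded.

Fix a class of equations (7). Put $\tilde\rho=\rho-\omega m_t$ and choose $k\in\{3,4\}\setminus\{t\}$. Define $X^+(u)=\sum_pp_\sigma^+\lambda_{u,p}$ if $u\in V_K$ has the first color of the class, and $X^+(u)=0$ for all other $u\in\mathbb Z^5$. Define $X^-$ in the same way from $p_\sigma^-$ and the second color. For $w\in\mathbb Z^5$, let
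$$Y(w)=\sum_{i=0}^{K-1}\Big(X^+(w-2^{i+1}\mathbf e_k)-X^-(w-2^{i+1}\mathbf e_k+\tilde\rho(i)\mathbf e_t)\Big). \tag{8}$$
For an equation of this class at the vertex $v$, write $a=v_c$. Its *test point* is $v+2^{a+1}\mathbf e_k$.

*Isolation.* Suppose that $w$ agrees with the test point in coordinates $1,\dots,4$. We claim that all terms of (8) with $i\ne a$ vanish.

Each argument $u$ in such a term has $u_c=a$ and $u_k=v_k+2^{a+1}-2^{i+1}$. If $i>a$, then $\lfloor u_k/2^a\rfloor-\lfloor v_k/2^a\rfloor\equiv2\pmod4$. If $i<a$, this difference is $1$ or $2$. The vertices $v$ and $\sigma v$ agree in coordinates $c$ and $k$. Hence $u$ either lies outside $V_K$ or has neither color of the class, which proves the claim.

It follows that $|Y(w)|=O(\|\lambda\|_\infty)$ for all such $w$. At the test point itself, $Y$ is the left-hand side of (7).

For the class (6), put $Y(w)=\sum_p\lambda_{w,p}$ on $V_K$ and $Y(w)=0$ elsewhere, and use the test point $v$. The same two properties hold.

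*A single convolution.* Number the pairs of a color and a list $p$ by $\iota\in\langle m_5\rangle$. Number the classes by $\nu\in\{1,\dots,m_6-1\}$. Here $m_5$ and $m_6$ can be taken to be absolute constants. Place $\lambda_{v,p}$ at the point $(v,\iota(\operatorname{col}(v),p),0)$ of an array on $\mathbb Z^7$ that is zero elsewhere.

For class $\nu$, the value $Y(w)$ is an integer combination of the entries at points $(w-\mathbf d,\iota,0)$, with coefficients independent of $w$. Place each coefficient at the point $(\mathbf d,-\iota,\nu)$ of a kernel. The convolution of the kernel with the array then equals $Y(w)$ at $(w,0,\nu)$. We regard the test points as points of this form.

The kernel has $\ell_1$-norm $O(K)$. The support of the convolution and all test points lie in the box $\prod_{i=0}^6[-m_i,2m_i)$.

Finally, we apply Kronecker substitution. Let
$$M_0=1,\qquad M_{i+1}=4m_iM_i,\qquad \pi(w)=\sum_{i=0}^6w_iM_i.$$
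The map $\pi$ is injective on the integer points of the box. It sends the variable positions and the test points into $\langle M_7\rangle$. It sends the kernel positions to positive integers, because $\nu\ge1$. This defines $A$, $T$ and $S$, with length $D=M_7=O(|V_K|)$. The values $\tau_b$ are the right-hand sides of (6) and (7).

It remains to check (3). If two integer points of the box differ in one of the coordinates $1,\dots,6$, their images differ by more than $4K-3K=K$. For $d\le K$, the coefficient $y_{b-d}$ is therefore zero or covered by the isolation claim, so it is $O(\|\lambda\|_\infty)$. For $d>K$, the norm of the kernel gives the bound $O(K\|\lambda\|_\infty)=O(d\|\lambda\|_\infty)$. □

### 4.4 The Main Result

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $F$ be $C^2$ and not affine, let $0<\varepsilon\le1/2$, and let $n\ge n_0(F,\varepsilon)$. For the binary and the reflected Gray code, every $\varepsilon$-accurate mapping $\Phi$ satisfies*
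$$\operatorname{xc}(P^{\log}(\Phi))\ge N^{c_0\varepsilon}.$$
*In particular, $N^{c_0/2}\le\operatorname{xc}(P^{\log}(\Phi_n^F))\le O(N^\gamma)$ for all large $n$.*

*Proof.* Let $L=\lfloor\varepsilon n/9\rfloor$. By Lemma 5, we can use an absolute constant $W$ in Lemma 3. The length condition of that lemma then holds whenever $C|V_K|\le L$, for an absolute constant $C$.

Take the largest such $K$. Consecutive values of $|V_K|=K^34^K$ differ by a factor of at most $14$, so $G_K$ has $\Omega(\varepsilon n)$ edges. By Lemma 3, $\operatorname{LAB}(G_K)$ is a projection of a face of $P^{\log}(\Phi)$. Lemma 4 and Theorem 1 give the lower bound. The last assertion follows from the remarks after Definition 2. □

The theorem applies to every ideal MIP formulation of such a relation that contains the code bits among its binary variables, because its linear relaxation projects onto $P^{\log}(\Phi)$. The size is forced by idealness: long multiplication gives a valid MIP formulation of $l=\lfloor j_1j_2/N\rfloor$ with $O(n^2)$ constraints.

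The same construction shows that Lemma 1 needs its rationality assumption.

**Example 2.** For each large $L=5^i$, let $\Theta_L$ be the multiplier used above for this value of $L$. If $F(t)=\vartheta t$, the Taylor remainder in Lemma 2 vanishes. In its place we can tolerate an error of $2^{-4L}$ in (2), since this changes $2^{-\bar s}\vartheta w$ by at most one.

The slopes that work for $\Theta_L$ thus include closed intervals of radius $2^{-4L}$ with spacing $2^{-L}$. Each of these contains a corresponding interval for $5L$. By nested intervals, some $\vartheta\in(0,1)$ works for all large $i$. Choosing $L=5^i\in(n/90,n/18]$ gives $\operatorname{xc}(P^{\log}(\Phi_n^F))=N^{\Omega(1)}$ for this linear function.

## 5 Choosing Breakpoints for Specific Applications

Let $f$ be a $C^2$ function on a compact box with nonempty interior, and consider the constraint $\xi=f(\chi^1,\dots,\chi^\gamma)$. A *scale* for a variable is a $C^2$ map $\kappa$ from its range into $[0,1)$ that has positive derivative and does not depend on $n$. Interval $j$ consists of the values $\chi$ with $\lfloor N\kappa(\chi)\rfloor=j$. Affine scales give equidistant breakpoints, and logarithmic scales give geometric ones.

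Scales $\kappa_0$ for $\xi$ and $\kappa_i$ for $\chi^i$ lead to the normalized function
$$F=\kappa_0\circ f\circ(\kappa_1^{-1},\dots,\kappa_\gamma^{-1}).$$
We call $f$ *additive* if $g_0(f(\boldsymbol\chi))=\sum_ig_i(\chi^i)$ for $C^2$ functions $g_0,\dots,g_\gamma$ with nowhere vanishing derivatives.

**Theorem 3.** *Suppose that no partial derivative of $f$ has a zero. If $f$ is additive, there are scales with $\operatorname{xc}(P^{\log}(\Phi_n^F))=O(n)$. Otherwise, every choice of scales gives $\operatorname{xc}(P^{\log}(\Phi_n^F))=2^{\Theta(n)}$.*

*Proof.* If $f$ is additive, take $\kappa_i=\pm\eta g_i+d_i$ with a common small $\eta>0$ and suitable signs and constants. Then $F$ is affine with gradient in $\{-1,1\}^\gamma$, and Lemma 1 applies.

Conversely, suppose that $F$ is affine for some scales. Then $\kappa_0(f)=a_0+\sum_ia_i\kappa_i(\chi^i)$. The assumption on the partial derivatives gives $a_i\ne0$ for $i\ge1$, so $f$ is additive. For non-additive $f$, Theorem 2 therefore applies to all scales. □

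### 5.1 Pooling Problems

On a box in the positive orthant, the product $\chi^1\chi^2$ is additive, with logarithms as the functions $g_i$. For the binary code, we can describe its hull explicitly.

Let $\chi^1,\chi^2\in[1,U)$ and $\xi\in[1,U^2)$, and give all three variables the scale $\log(\cdot)/(2\log U)$. With $m=n-1$, the relation is
$$\Phi(j_1,j_2)=\{j_1+j_2,\ j_1+j_2+1\},\qquad j_1,j_2\in\langle2^m\rangle.$$
We omit the two leading implying bits, which vanish, and denote the remaining coordinates by $\mathbf x^1,\mathbf x^2\in\mathbb R^m$ and $\mathbf y\in\mathbb R^{m+1}$. Define linear forms by
$$c_m=y_m,\qquad c_q=2c_{q+1}+y_q-x_q^1-x_q^2\quad\text{for } q\in\langle m\rangle.$$

Let $\Pi$ be the convex hull of the even-weight vectors in $\{0,1\}^4$. By [14], it is described by the eight bounds $0\le z_i\le1$ and the eight inequalities $\sum_{i\in I}z_i-\sum_{i\notin I}z_i\le|I|-1$ with $|I|$ odd.

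**Lemma 6.** *For the binary code, $P^{\log}(\Phi)$ is described by the $16m$ inequalities expressing that $(x_q^1,x_q^2,c_q,y_q)\in\Pi$ for all $q\in\langle m\rangle$.*

*Proof.* At a vertex, the $c_q$ are the carries in the addition $j_1+j_2+c_0=l$, so the inequalities are valid.

Conversely, write each quadruple as the mean of a random even-weight vector $(z_1,z_2,z_3,z_4)$. Its outgoing carry $(z_1+z_2+z_3-z_4)/2$ is binary with mean $c_{q+1}$. For $q<m-1$, it thus has the same distribution as the incoming carry at position $q+1$. Gluing the distributions along these carries produces a random correct addition whose mean is the given point. □

Pooling models also add such products, and one scale cannot serve both operations.

**Example 3.** Let $\zeta=\chi^1\chi^2$ and $\xi=\zeta+\chi^3$, with one scale for each of the five variables. Suppose that the normalized sum is affine, that is,
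$$\kappa_\xi(\zeta+\chi^3)=a_0+a_1\kappa_\zeta(\zeta)+a_2\kappa_3(\chi^3).$$
Differentiation gives $a_1\kappa_\zeta'(\zeta)=a_2\kappa_3'(\chi^3)>0$, so $\kappa_\zeta$ is affine. Then $\kappa_\zeta(\chi^1\chi^2)$ has a nonzero mixed derivative, and the normalized product is not affine. For every choice of scales, at least one of the two nodes therefore has extension complexity $2^{\Theta(n)}$.

### 5.2 Kriging Peaks

The kriging instances in [6] contain terms $\sqrt{a(\chi^1)^2+b(\chi^2)^2}$ with $a,b>0$. On a box that avoids the coordinate axes, such a term is additive, with quadratic functions $g_i$. Equidistant breakpoints require size $2^{\Theta(n)}$. Breakpoints with a common spacing in $a(\chi^1)^2$, $b(\chi^2)^2$ and $\xi^2$ permit size $O(n)$.

## 6 Conclusion

For non-affine $C^2$ functions on equidistant grids, binary and Gray coding reduce the dimension of the implication polytope to $O(\log N)$, but its extension complexity remains a power of $N$. For functions with nowhere vanishing partial derivatives, smooth rescaling of the breakpoints removes this obstruction exactly when the function is additive.

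The lower bound is asymptotic, and our constant $c_0$ is very small. It gives no useful estimate for practical grid sizes, and the true exponent is open even for the product. We also do not cover other codes, breakpoints that depend arbitrarily on $N$, or models in which the function value is not encoded. Finally, Lemma 1 and Example 2 leave open whether every irrational slope, for instance $1/\sqrt2$, forces superpolynomial size in $n$.

## References

[1] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5(2):271–284, 1994.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

[3] B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming relaxations in quadratic optimization. arXiv:2011.08823, 2020.

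[4] A. Block Gorman et al. Continuous regular functions. *Logical Methods in Computer Science*, 16(1), 2020.

[5] A. Boudet and H. Comon. Diophantine equations, Presburger arithmetic and finite automata. In *Trees in Algebra and Programming (CAAP)*, pages 30–43, 1996.

[6] K. Braun, R. Burlacu, T. Kuen, and K. Rolsing. Modeling binary relations in piecewise-linear approximations. Preprint, 2026.

[7] R. E. Bryant. On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. *IEEE Transactions on Computers*, 40(2):205–213, 1991.

[8] R. Burlacu, P. Gemander, and T. Kuen. The bipartite implication polytope: Conditional relations over multiple sets of binary variables. Optimization Online, 2024.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

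[10] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22(3):407–420, 1981.

[11] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1):241–269, 2018. arXiv:1604.07062.

[12] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM Journal on Computing*, 47(5):1778–1806, 2018.

[13] T. He and M. Tawarmalani. Extracting structure from functional expressions for continuous and discrete relaxations of MINLP. arXiv:2205.01442, 2022.

[14] R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

[15] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[16] J. R. Lee. On expanders from the action of $GL(2,\mathbb Z)$. arXiv:1301.6296, 2013.

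[17] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[18] O. Reingold, S. Vadhan, and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics*, 155(1):157–187, 2002.

[19] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[20] J. P. Vielma and G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128:49–72, 2011.

[21] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

[22] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

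## A Proof of Theorem 1

The slack matrix and the use of windows follow [11], and the function $g$ below is taken from [12]. Step 1 is an information argument in the style of [2]. Step 3 compares few with many violations, as in [19, 11]. In Step 2, inequality (5) replaces the routing along disjoint paths used in [11], which avoids the logarithmic loss.

We identify subsets of $V$ and $E$ with vectors over $\mathbb F_2$, and single elements with unit vectors. Let $\partial\colon\mathbb F_2^E\to\mathbb F_2^V$ be the boundary map. Since (5) makes $G$ connected, the image of $\partial$ consists of all sets of even size. Fix a vertex $v^*$ and put $b(z)=\partial z+v^*$, which always has odd size.

Define $g\colon\mathbb Z_4^2\to\mathbb F_2$ by $g(i,j)=0$ if and only if $i+j\in\{0,1\}$, and apply it edgewise to $x,y\in\mathbb Z_4^E$. For fixed $y$, whether $v\in b(g(x,y))$ depends only on the labels of $x$ at $v$. Hence $|b(g(x,y))|\ge1$ is a valid linear inequality in $\lambda(x)$. By Yannakakis' theorem [21], in the form of [11, Fact 2], there are vectors $\alpha(x),\beta(y)\in\mathbb R_+^R$ with $R\le\operatorname{xc}(\operatorname{LAB}(G))+1$ and
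$$\alpha(x)^\top\beta(y)=|b(g(x,y))|-1. \tag{9}$$

For $\alpha,\beta\in\mathbb R_+^R$, let $\Omega(\alpha,\beta)$ be the disjoint union of the $R$ rectangles $[0,\alpha_r)\times[0,\beta_r)$. Its area is $\alpha^\top\beta$. The area of a symmetric difference is
$$|\Omega(\alpha,\beta)\triangle\Omega(\alpha',\beta')|=\sum_r\big(\alpha_r\beta_r+\alpha'_r\beta'_r-2\min(\alpha_r,\alpha_r')\min(\beta_r,\beta_r')\big). \tag{10}$$
This distance is convex in $(\alpha,\alpha')$ for fixed $(\beta,\beta')$, and vice versa. If $\alpha=\alpha'$ or $\beta=\beta'$, it equals $\sum_r|\alpha_r\beta_r-\alpha_r'\beta_r'|$. Put
$$\eta=8\sqrt{32\ln R/|E|}.$$

**Step 1: Flipping one edge.** Each level set of $g$ has eight cells, two in each row and each column. A *window* is a pair of cells of one level set in a common row or column. The eight windows of a level set form a single cycle through its cells.

Let $\phi=(X_e\times Y_e)_{e\in E}$ be a choice of windows in $g^{-1}(0)$. For $a,c\in\mathbb F_2^E$, let $\alpha^\phi(a)$ be the mean of $\alpha(x)$ over $\prod_e(X_e+2a_e)$. Let $\beta^\phi(c)$ be the mean of $\beta(y)$ over $\prod_e(Y_e+2c_e)$. On the product of these two sets, $g(x,y)=a+c$.

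Fix $z$ with $|b(z)|=3$. We claim that
$$\mathbb E_{\phi,a,e}\big|\Omega(\alpha^\phi(a),\beta^\phi(a+z))\,\triangle\,\Omega(\alpha^\phi(a+e),\beta^\phi(a+e+z))\big|\le\eta. \tag{11}$$

The sets $\omega_e=(X_e+2a_e)\times(Y_e+2a_e+2z_e)$ are independent uniform windows in $g^{-1}(z_e)$. Draw cells $(x_e,y_e)\in\omega_e$ independently. Then draw $r$ with probability $\alpha_r(x)\beta_r(y)/2$, which is a distribution by (9). Since the cells are independent given $\omega$, the conditional mutual informations satisfy
$$\sum_eI\big(r;(x_e,y_e)\mid\omega\big)\le I\big(r;(x,y)\mid\omega\big)\le\ln R. \tag{12}$$

Fix $e$ and the windows of all other edges. Let $\alpha[i]$ and $\beta[j]$ be the means over those windows with $x_e=i$ and $y_e=j$. Given the cell $(i,j)\in g^{-1}(z_e)$, the index $r$ has distribution $(\alpha_r[i]\beta_r[j]/2)_r$.

Assign to this cell the set $\Omega(\alpha[i],\beta[j])$, and let $\ell(\omega_e)$ be the distance (10) between the two cells of $\omega_e$. The two corresponding distributions of $r$ each have $\ell_1$-distance $\ell(\omega_e)/4$ from their average. By Pinsker's inequality, the mutual information for this value of $\omega$ is at least $\ell(\omega_e)^2/32$. Together with (12), this gives $\mathbb E_{e,\omega}\,\ell(\omega_e)\le\eta/8$.

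Replacing $a$ by $a+e$ moves each cell $(i,j)$ of $\omega_e$ to $(i+2,j+2)$, which lies in the same level set. The distance between these two cells is at most the sum of $\ell$ over the eight windows of the cycle. By separate convexity of (10), this sum also bounds the distance in (11). Taking expectations proves the claim.

**Step 2: Flipping distant vertices.** For an even set $s\subseteq V$, let $\bar\alpha^\phi(s)$ be the mean of $\alpha^\phi(a)$ over $\partial a=s$. For an odd set $s'$, let $\bar\beta^\phi(s')$ be the mean of $\beta^\phi(c)$ over $b(c)=s'$. Write $\Omega^\phi(s,s')=\Omega(\bar\alpha^\phi(s),\bar\beta^\phi(s'))$. By (9),
$$|\Omega^\phi(s,s')|=|s+s'|-1. \tag{13}$$

For a three-element set $b\subseteq V$ and an even set $w$, define
$$\Delta_b(w)=\mathbb E_{\phi,s}\big|\Omega^\phi(s,s+b)\,\triangle\,\Omega^\phi(s+w,s+w+b)\big|.$$
The triangle inequality gives $\Delta_b(w+w')\le\Delta_b(w)+\Delta_b(w')$.

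Average (11) over all $z$ with $b(z)=b$. Given $\partial a=s$, the vectors $a$ and $c=a+z$ are independent and uniform on $\{\partial a=s\}$ and $\{b(c)=s+b\}$, respectively. Separate convexity of (10) yields $\mathbb E_e\Delta_b(\partial e)\le\eta$.

For a point $\zeta$ and an odd set $s'$, apply (5) to the function that indicates whether $\zeta\in\Omega^\phi(s'+v,s'+v+b)$, as $v$ ranges over $V$. Integrating over $\zeta$ and averaging over $\phi$ and $s'$ gives
$$\mathbb E_{u,v\in V}\Delta_b(u+v)\le\Lambda\eta.$$
With probability at least $1/2$, the vertices $u$ and $v$ are distinct and lie outside $b$. Conditioning on this event at most doubles the bound. By subadditivity, a uniform subset $w\subseteq V\setminus b$ of any fixed even size at most $16$ satisfies
$$\mathbb E_w\Delta_b(w)\le16\Lambda\eta. \tag{14}$$

**Step 3: Counting.** Fix $\phi$, an even set $s$, and a set $U$ of $19$ vertices. For even $P\subseteq U$ and odd $P'\subseteq U$, write $\Omega_{P,P'}=\Omega^\phi(s+P,s+P')$.

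A *pattern* is a pair $(b,J)$ with $J\subseteq b\subseteq U$ and $|b|=3$. There are $8\binom{19}3=7752$ patterns. Let $\Omega^*_{b,J}$ be the intersection of the $2^{15}$ sets $\Omega_{P,P+b}$ with $P$ even and $P\cap b=J$.

Each set in this intersection has area $2$. The sets $P$ arise from any one of them by adding the even subsets of $U\setminus b$. If $\phi$, $s$, $U$ and the pattern are random, (14) therefore gives
$$\mathbb E|\Omega^*_{b,J}|\ge2-2^{19}\Lambda\eta. \tag{15}$$

We now bound the average over patterns from above, for fixed $\phi$, $s$ and $U$. Membership in $\Omega_{P,P'}$ is the conjunction of a condition on $P$ and a condition on $P'$. Hence a point $\zeta\in\Omega^*_{b,J}\cap\Omega^*_{b',J'}$ satisfies
$$\zeta\in\Omega_{P,P'}\quad\text{whenever } P\cap b=J\text{ and }P'\cap b'=b'\setminus J'. \tag{16}$$

First take both patterns equal and $P'=U\setminus P$. Then every point of $\bigcup_{b,J}\Omega^*_{b,J}$ lies in $\Omega_{P,U\setminus P}$ for at least one eighth of the even sets $P$. These sets have area $18$ by (13), so the union has area at most $144$.

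Next, say that two patterns *agree* at a vertex of $b\cap b'$ if it lies in both or in neither of $J$ and $J'$. We claim that two patterns whose sets share a point $\zeta$ agree at two or more vertices.

Otherwise, let $u$ be their only vertex of agreement, or any vertex of $U\setminus(b\cup b')$ if there is none. The conditions $P\cap b=J$ and $(P+u)\cap b'=b'\setminus J'$ are then compatible. A vertex of $U\setminus(b\cup b')$ can be used to make $P$ even. By (16), $\zeta\in\Omega_{P,P+u}$. This set has area zero by (13) and is thus empty, a contradiction.

At most $3\cdot17\cdot2=102$ patterns agree with a given one at two or more vertices. Every point therefore lies in at most $102$ of the sets $\Omega^*_{b,J}$, and their average area is at most
$$\frac{102\cdot144}{7752}=\frac{36}{19}.$$
Comparison with (15) gives $\eta\ge2^{-18}/(19\Lambda)$. By the definition of $\eta$, this means $\ln R\ge c_1|E|/\Lambda^2$ for an absolute constant $c_1>0$. □
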